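# Test Sets in the Coercivity Condition for Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the existence theorem of Konnov and Yao for generalized vector equilibrium problems on noncompact sets, coercivity is tested against one point. We ask which sets can replace this point. Suppose that the space is metrizable and that the closed convex feasible set contains no half-line on which all continuous linear functionals are constant. Then a set can be used if and only if its closed convex hull is compact; the counterexamples have moving cones. We also show that a metrizable topological vector space is a Fréchet space if and only if every KKM-map with compact domain and closed convex values has a common point. In $p$-Banach spaces, $0<p<1$, every set of upper box dimension less than $p/(1-p)$ can be used. A scalar affine monotone variational inequality in $\ell^p$ shows that this bound is exact.

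*Key Words:* generalized vector equilibrium problem; coercivity; KKM-map; moving cone; non-locally convex space.

## 1. INTRODUCTION

Suppose that $X$ and $Y$ are real Hausdorff topological vector spaces and that $K\subseteq X$ is nonempty, closed, and convex. For $x,y\in K$, let $F(x,y)$ be a nonempty subset of $Y$, and let $C(x)\ne Y$ be a closed convex cone in $Y$ with nonempty interior. The *generalized vector equilibrium problem* (GVEP) asks for

$$\bar x\in K\quad\text{such that}\quad F(\bar x,y)\not\subseteq-\operatorname{int}C(\bar x)\qquad\forall y\in K.$$

Put

$$\tilde F_2(y)=\{x\in K\mid F(y,x)\subseteq\operatorname{int}C(x)\}.$$

Using Fan's lemma [2], Konnov and Yao [1, Theorem 3.2] solved GVEP under assumptions of pseudomonotonicity and quasiconvexity type, with no local convexity of $X$. Their coercivity assumption is the case $A=\{\bar y\}$ of the condition

$$K\setminus B\subseteq\bigcup_{y\in A}\tilde F_2(y)\qquad\text{for some compact } B\subseteq X.\tag{1}$$

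We call $A\subseteq K$ the *test set*. The larger it is, the weaker (1) becomes. By a later theorem of Fan [3], any test set contained in a compact convex subset of $K$ can be used. Restrictions of this form are now customary; see, for example, [4].

Our aim is to find out whether any other test set can be used. In particular, is a compact test set enough? This is true in Fréchet spaces, but [1] allows much more general spaces.

The closest earlier results known to us concern fixed points. Klee [5] showed that a noncompact convex set in a metrizable locally convex space lacks the fixed point property. Dobrowolski and Marciszewski [6] removed local convexity and showed that metrizability cannot be removed. These results do not restrict the test points to a prescribed nonconvex set, nor do they provide mappings which satisfy the hypotheses of [1].

We prove the following.

- Fan's restriction is necessary in his intersection theorem, for each individual pair $(K,A)$, if $X$ is metrizable, or $K$ is complete or Lindelöf, or $A$ is closed and convex (Theorem 3.1).
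- Among metrizable spaces, the Fréchet spaces are exactly those in which all KKM-maps with compact domain and closed values have a common point. The same holds if the values are also required to be convex (Theorem 3.2).
- Fan's restriction is necessary for GVEP under the hypotheses of [1], provided that $X$ is metrizable or $K$ is Lindelöf, and that each half-line in $K$ carries a nonconstant continuous linear functional (Theorem 4.1). The last proviso cannot be omitted (Theorem 4.2).
- In every separable quasi-Banach space which has a separating dual and is not locally convex, some null sequence fails as a test set for a scalar affine monotone problem (Theorem 4.3). For the class of $p$-Banach spaces we find the exact thresholds for the rate of convergence and for the box dimension (Theorem 4.4).

## 2. PRELIMINARIES

All vector spaces are real, and vector topologies are Hausdorff unless stated otherwise. We begin with the hypotheses of [1], writing $y_\alpha=\alpha y'+(1-\alpha)y''$.

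**DEFINITION 2.1.** Let $G$ and $D$ be mappings of the same kind as $F$ and $C$. The data $(Y,C,D,F,G)$ are *standard* on $K$ if the following conditions hold for all $x,y,y',y''\in K$ and $\alpha\in(0,1)$.

(A1) $F(y,y)\subseteq C(x)$ and $G(y,y)\subseteq D(x)$.

(A2) At least one of $F(y_\alpha,y')$, $F(y_\alpha,y'')$ lies in $F(y_\alpha,y_\alpha)+C(y')$. If $F(y_\alpha,y')-F(y_\alpha,y'')\subseteq\operatorname{int}C(y')$, then $F(y_\alpha,y')\subseteq F(y_\alpha,y_\alpha)+\operatorname{int}C(y')$.

(A3) The mapping $t\mapsto F(ty'+(1-t)y'',y)$ is upper semicontinuous at $0^+$.

(A4) At least one of $G(x,y')$, $G(x,y'')$ lies in $G(x,y_\alpha)+D(x)$.

(A5) If $F(y,x)\subseteq\operatorname{int}C(x)$, then $G(x,y)\subseteq-\operatorname{int}D(x)$.

(A6) The set $\tilde F_2(y)$ is open in $K$.

*Remark 2.1.* In [1], conditions (A2)–(A5) are called explicit $\delta(C_x)$-quasiconvexity, $u$-hemicontinuity, $D_x$-quasiconvexity, and $F_{(C,D)}$-pseudomonotonicity. We impose the implication in (A2) for each $\alpha$ separately, since it is used that way in the proof of [1, Lemma 2.1].

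**DEFINITION 2.2.** A nonempty set $A\subseteq K$ is *admissible* for $K$ if GVEP has a solution for all standard data on $K$ which satisfy (1).

**DEFINITION 2.3.** Let $A$ be a nonempty subset of a convex set $K$. A mapping $\Gamma\colon A\to2^K$ is a *KKM-map* if $\operatorname{conv}I\subseteq\bigcup_{a\in I}\Gamma(a)$ for each finite $I\subseteq A$. It is *closed* if its values are closed in $K$. A *common point* of $\Gamma$ is a point of $\bigcap_{a\in A}\Gamma(a)$.

**THEOREM 2.1** (Fan [3, Theorem 4]). *Let $K\subseteq X$ be convex, let $\emptyset\ne A\subseteq A'\subseteq K$, and let $\Gamma\colon A'\to2^K$ be a closed KKM-map. If $A$ lies in a compact convex subset of $K$ and $\bigcap_{a\in A}\Gamma(a)$ is compact, then $\Gamma$ has a common point.*

We need two facts about standard data from [1], neither of which uses compactness. First, $F_2(y)=K\setminus\tilde F_2(y)$ defines a closed KKM-map on $K$ (Steps (i)–(iii) in the proof of Theorem 3.1 there). Second, each common point of $F_2$ solves GVEP (Lemma 2.1 there).

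**COROLLARY 2.1.** *Let $K$ be closed and convex and let $\emptyset\ne A\subseteq K$. If $\overline{\operatorname{conv}}\,A$ is compact, then $A$ is admissible for $K$.*

*Proof.* By (1), the closed set $\bigcap_{y\in A}F_2(y)$ lies in $B$. Apply Theorem 2.1 to $F_2$. ∎

An *F-seminorm* is a subadditive function $q\colon X\to[0,\infty)$ such that $q(tx)\le q(x)$ for $|t|\le1$ and $q(tx)\to0$ as $t\to0$. It satisfies $q(tx)\le mq(x)$ for every integer $m\ge|t|$. The balls of the continuous F-seminorms form a neighborhood base at $0$. We write $d_q(x,S)=\inf_{w\in S}q(x-w)$.

A metrizable vector topology is given by a single F-seminorm, called an F-norm. An *F-space* is a complete metrizable topological vector space, and a *Fréchet space* is a locally convex F-space. See [11] for these notions.

The next lemma is a polygonal form of the ray constructions in [5, 6]. We prove it because the vertices must belong to a given convex set, which need not be closed or metrizable.

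**LEMMA 2.1.** *Let $M\subseteq X$ be convex and not totally bounded. There are $v_1,v_2,\ldots\in M$ and a continuous F-seminorm $q$ such that, for all $x\in X$,*

$$\liminf_{k\to\infty}d_q(x,[v_k,v_{k+1}])>0.\tag{2}$$

*Proof.* (i) Suppose that $M$ is bounded. There are $q$ and $\delta>0$ such that, for each compact $S\subseteq X$, some $v\in M$ has $d_q(v,S)>\delta$. Fix an integer $m\ge2$ with $q((v-v')/m)<\delta/2$ for all $v,v'\in M$. Choose the points $v_k\in M$ inductively so that

$$d_q(v_{k+1},S_k)>\delta,\qquad S_k=\Big\{\sum_{j\le k}c_jv_j\ \Big|\ |c_j|\le m\Big\}.$$

Let $w=(1-\lambda)v_k+\lambda v_{k+1}$ with $\lambda\in[0,1]$, and let $w'\in\operatorname{conv}\{v_1,\ldots,v_{k-1}\}$. If $\lambda\le1/m$, then

$$q(w-w')\ge q(v_k-w')-\delta/2>\delta/2.$$

If $\lambda>1/m$, then $(w-w')/\lambda\in v_{k+1}-S_k$, so $mq(w-w')>\delta$. Hence two segments whose indices differ by at least two are at distance at least $\delta/m$. At most two segments are therefore at distance less than $\delta/(2m)$ from a given point. This proves (2).

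(ii) Suppose that $M$ is unbounded. There are $q$ and $\eta>0$ such that, for each $t>0$, some $u\in M$ has $q(tu)>8\eta$. Starting with $t_1=1$, choose $t_n>0$ and then $u_n\in M$ so that

$$t_n\le t_{n-1}/2,\qquad q(t_nu_j)<\eta\quad(j<n),\qquad q(t_n^2u_n)>8\eta.$$

Call a pair $j<n$ *bad* if $q(t_jw)<\eta$ for some $w=(1-\lambda)u_j+\lambda u_n$ with $\lambda\in[0,1]$. In that case $\lambda t_j\le t_n$. Indeed, otherwise both fractions in

$$t_n^2u_n=\frac{t_n^2}{\lambda t_j}\,t_jw-\frac{(1-\lambda)t_n}{\lambda}\,t_nu_j$$

belong to $[0,1]$, which gives $q(t_n^2u_n)<2\eta$. In particular $\lambda\le1/2$. With $s_{jn}=\lambda/(1-\lambda)$, every bad pair thus satisfies

$$0\le s_{jn}t_j\le2t_n,\qquad q\big(t_j(u_j+s_{jn}u_n)\big)<2\eta.\tag{3}$$

Assume that all three pairs from $i<j<n$ are bad. By (3) and the identity

$$u_i-s_{ij}s_{jn}u_n=(u_i+s_{ij}u_j)-s_{ij}(u_j+s_{jn}u_n),$$

we have $q(t_i(u_i-s_{ij}s_{jn}u_n))<6\eta$. Also $q(t_i(u_i+s_{in}u_n))<2\eta$. The point $u_i$ lies on the segment joining $u_i-s_{ij}s_{jn}u_n$ to $u_i+s_{in}u_n$. Hence $q(t_iu_i)<8\eta$, contrary to $q(t_iu_i)\ge q(t_i^2u_i)>8\eta$.

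Ramsey's theorem now gives $n_1<n_2<\cdots$ with no bad pair. Put $v_k=u_{n_k}$. For $w\in[v_k,v_{k+1}]$ we have

$$q(w-x)\ge q(t_{n_k}(w-x))\ge\eta-q(t_{n_k}x).$$

The right side tends to $\eta$, so (2) holds. ∎

To pass from KKM-maps to equilibrium problems we use the following condition, in which $X^*$ is the continuous dual of $X$.

(R) *On each half-line contained in $K$, some element of $X^*$ is nonconstant.*

Condition (R) holds for every $K$ if $X^*$ separates points, in particular if $X$ is locally convex. In an arbitrary space it holds whenever $K$ contains no half-line.

**LEMMA 2.2.** *Let $K$ be closed and convex and satisfy (R). Let $P$ be the convex hull of a nonempty finite subset of $K$, and let $z\in K\setminus P$. There is a convex lower semicontinuous function $g\colon K\to[0,\infty)$ with $g=0$ on $P$ and $g(z)>0$.*

*Proof.* The set $K-P$ is closed and convex and contains $0$. Its Minkowski functional $\rho\colon X\to[0,\infty]$ is convex and lower semicontinuous, and $\rho\le1$ on $K-P$.

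Suppose that $v\ne0$ and $\rho(v)=0$. For each $n$ there is $w_n\in P$ with $w_n+nv\in K$, so $w_n+tv\in K$ for $0\le t\le n$. A cluster point $w$ of $(w_n)$ satisfies $w+tv\in K$ for all $t\ge0$. By (R), $\ell(v)\ne0$ for some $\ell\in X^*$.

The set $z-P$ is compact and omits $0$. We can therefore choose $\ell_1,\ldots,\ell_m\in X^*$ such that $\sigma=\rho+\sum_i|\ell_i|$ is positive on $z-P$. Define

$$g(y)=\min_{w\in P}\sigma(y-w).$$

This function is finite and convex on $K$, vanishes on $P$, and is positive at $z$. Its sublevel sets $K\cap(P+\{\sigma\le c\})$ are closed because $P$ is compact. ∎

## 3. CONVERSE RESULTS FOR FAN'S THEOREM

We first turn a polygonal ray in $\operatorname{conv}A$ into a KKM-map defined on $A$ itself. The inequality in the proof is the usual one for deducing fixed points from the KKM lemma. Here the inner product may be discontinuous, so we arrange that it is used locally in finite dimensions only.

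**LEMMA 3.1.** *Let $L\subseteq X$ be convex and let $A\subseteq L$. Suppose that points $v_k\in\operatorname{conv}A$ and a continuous F-seminorm $q$ satisfy (2) for all $x\in L$. Then some closed KKM-map $\Gamma\colon A\to2^L$ has no common point.*

*Proof.* (i) *A mapping without fixed points.* Put $R_k=\bigcup_{j\ge k}[v_j,v_{j+1}]$ and

$$\tau(x)=1+\sum_{k\ge1}\max\{0,\,1-k\,d_q(x,R_k)\},\qquad x\in L.$$

The continuous functions $d_q(\cdot,R_k)$ increase with $k$. By (2), at each point of $L$ they are eventually positive. Hence the sum is locally finite and $\tau$ is continuous.

Let $\gamma\colon[1,\infty)\to\operatorname{conv}A$ be affine on each $[k,k+1]$, with $\gamma(k)=v_k$, and put $h=\gamma\circ\tau$. If $h(x)=x$ and $k=\lfloor\tau(x)\rfloor$, then $x\in R_k\subseteq\cdots\subseteq R_1$. This gives $\tau(x)\ge k+1$, which is impossible. Thus $h$ has no fixed point.

(ii) *Definition of $\Gamma$.* Choose finite sets $A_1\subseteq A_2\subseteq\cdots\subseteq A$ with $v_k\in P_k:=\operatorname{conv}A_k$. Put $n(x)=\lceil\tau(x)\rceil$, so that $h(x)\in P_{n(x)}$. Fix any inner product on the linear span of $A$. Let $\Gamma(a)$ be the closure in $L$ of

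$$\{x\in L\mid a\notin A_{n(x)}\}\ \cup\ \{x\in L\mid x\in P_{n(x)},\ \langle a-x,h(x)-x\rangle\le0\}.\tag{4}$$

(iii) *$\Gamma$ is a KKM-map.* Let $x=\sum_{a\in I}\lambda_aa$ be a convex combination of points of $A$. If $I\not\subseteq A_{n(x)}$, then $x$ belongs to the first set in (4) for some $a\in I$. Otherwise $x\in P_{n(x)}$ and

$$\sum_{a\in I}\lambda_a\langle a-x,h(x)-x\rangle=0.$$

Then $x$ belongs to the second set for some $a\in I$.

(iv) *There is no common point.* Assume that $z$ is one, and put $m=n(z)$. For $x$ near $z$ we have $n(x)\in\{m,m+1\}$.

Let $a\in A_m$. Then $z$ is not in the closure of the first set in (4), so it is in the closure of the second. For points $x$ of that set near $z$, both $x$ and $h(x)$ lie in the compact polytope $P_{m+1}$. The inner product is continuous on the finite-dimensional span of $P_{m+1}$. Therefore $z\in P_{m+1}$ and

$$\langle a-z,h(z)-z\rangle\le0\qquad\forall a\in A_m.$$

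Since $h(z)\in\operatorname{conv}A_m$, it follows that $h(z)=z$. This contradicts (i). ∎

**THEOREM 3.1.** *Let $K\subseteq X$ be convex and let $\emptyset\ne A\subseteq K$. Assume that at least one of the following holds:*

(a) *$X$ is metrizable;*

(b) *$K$ is complete;*

(c) *$K$ is a Lindelöf space;*

(d) *$A$ is convex and closed in $K$.*

*Then every closed KKM-map $A\to2^K$ has a common point if and only if $A$ lies in a compact convex subset of $K$.*

*Proof.* For sufficiency, intersect the values with the compact convex set and apply Theorem 2.1 in that set.

For necessity, put $M=\operatorname{conv}A$ and $L=K\cap\overline M$, and suppose that $L$ is not compact. Since $L$ is closed in $K$, it is enough to find a closed KKM-map $A\to2^L$ without a common point.

(i) If $M$ is not totally bounded, apply Lemmas 2.1 and 3.1. This settles case (b), since a complete totally bounded set is compact.

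(ii) Let $M$ be totally bounded. Its closure in the completion $\hat X$ of $X$ is compact and contains $L$. Hence it contains a point $b\notin L$. Suppose that some continuous F-seminorm $q$ on $\hat X$ satisfies

$$q(x-b)>0\qquad\forall x\in L.\tag{5}$$

Choose $v_k\in M$ with $q(v_k-b)\to0$. For $w\in[v_k,v_{k+1}]$ we have $q(w-b)\le q(v_k-b)+q(v_{k+1}-b)$. Thus (2) holds on $L$, and Lemma 3.1 applies.

In case (a), an F-norm of $\hat X$ satisfies (5). In case (c), countably many open sets $\{x\mid q_n(x-b)>0\}$ cover $L$, and we take $q=\sum_n2^{-n}\min\{q_n,1\}$.

(iii) There remains case (d), in which $A=L$, under the assumption that no $q$ satisfies (5). The sets $\{x\in L\mid q(x-b)=0\}$ are then nonempty, closed, and convex. Their family is closed under finite intersections and has empty intersection.

Choose a subfamily with empty intersection and least possible cardinality $\kappa$, which is infinite. Enumerate it as $(Z_\xi)_{\xi<\kappa}$. For $a\in L$, let $\xi(a)$ be the first index with $a\notin Z_{\xi(a)}$, and put

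$$\Gamma(a)=L\cap\bigcap_{\xi<\xi(a)}Z_\xi.$$

If $a$ minimizes $\xi(\cdot)$ on a finite set $I$, then $\Gamma(a)\supseteq\operatorname{conv}I$. So $\Gamma$ is a closed KKM-map. For each $\zeta<\kappa$, minimality of $\kappa$ gives a point $a\in\bigcap_{\xi\le\zeta}Z_\xi$, and then $\Gamma(a)\subseteq Z_\zeta$. Hence $\Gamma$ has no common point. ∎

*Remark 3.1.* (i) With $A=K$, the conclusion of Fan's lemma characterizes compactness of convex sets in every Hausdorff topological vector space. The fixed point property does not: a noncompact convex set with that property is constructed in [6].

(ii) Some assumption such as (a)–(d) is needed. Let $A$ be a countable dense subset of the cube $[0,1]^{\mathfrak c}$. In $\omega_1$ steps, adjoin all convex combinations and one cluster point of each sequence of points already obtained. The resulting set $K$ is convex, countably compact, and of cardinality $\mathfrak c$. It is a proper dense subset of the cube, so no compact subset of $K$ contains $A$. Yet the values of a closed KKM-map $A\to2^K$ form a countable family with the finite intersection property, and so they have a common point.

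KKM-maps with convex values were studied in [8–10]. For them, compactness can be weakened to convex compactness [9], so Theorem 3.1 does not determine their behavior. The next result covers them as well. By a *null sequence* we mean a set $\{0,a_1,a_2,\ldots\}$ with $a_n\to0$.

**THEOREM 3.2.** *For a metrizable topological vector space $X$, the following are equivalent:*

(a) *$X$ is a Fréchet space.*

(b) *Every closed KKM-map $A\to2^X$ on a nonempty compact set $A$ has a common point.*

(c) *Every closed KKM-map $A\to2^X$ with convex values on a null sequence $A$ has a common point.*

*Proof.* In a Fréchet space, compact sets have compact closed convex hulls. Thus (a) implies (b), and clearly (b) implies (c). We suppose that (a) fails and disprove (c).

(i) *An auxiliary topology.* If $X$ is incomplete, let $\mu$ be its own topology. Otherwise $X$ is complete and not locally convex. In this case take a decreasing base $(V_n)$ of balanced neighborhoods of $0$, with $V_1=X$. Let $\mu$ be the locally convex topology, possibly not Hausdorff, with base $(\operatorname{conv}V_n)$. If $\mu$ is Hausdorff, then it is metrizable and, by the open mapping theorem, incomplete.

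In both cases,

$$\text{if } w_n\to0\text{ in }\mu,\text{ then }\{w_n\}\subseteq\operatorname{conv}A\text{ for some null sequence }A\text{ of }X.\tag{6}$$

This is trivial in the first case. In the second, choose $m_n\to\infty$ and finite sets $A_n\subseteq V_{m_n}$ with $w_n\in\operatorname{conv}A_n$, and put $A=\{0\}\cup\bigcup_nA_n$.

(ii) *An auxiliary Hilbert space.* Let $E$ be an F-space with F-norm $|\cdot|$, and let $z_n\in E$ satisfy $\sum_n|z_n|<\infty$. The series $J\xi=\sum_n\xi_nz_n$ converges uniformly on bounded subsets of $\ell^2$. So $J$ takes weakly convergent sequences to convergent ones, and its kernel is closed.

With the quotient norm, $H=J\ell^2$ is a Hilbert space and $\|z_n\|_H\le1$. Weakly convergent sequences in $H$ converge in $E$ to the same limit. In particular, closed balls of $H$ are compact in $E$. By including small multiples of further vectors among the $z_n$, we can make $H$ contain any prescribed countable set.

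(iii) *The case where $\mu$ is Hausdorff.* Let $E$ be the completion of $(X,\mu)$ and take $b\in E\setminus X$. Put $x_0=0$ and choose $x_n\in X$ with $|x_n-b|\le4^{-n}$ for $n\ge1$. Then $w_n=2^n(x_n-x_{n-1})$ tends to $0$ in $\mu$. For the set $A$ given by (6),

$$x_n=\sum_{j\le n}2^{-j}w_j\in\operatorname{conv}A.$$

Since $\sum_n|n(x_n-b)|<\infty$, Step (ii) gives $H\supseteq A\cup\{b\}$ with $\|x_n-b\|_H\le1/n$. Define

$$\Gamma(a)=X\cap\{x\in H\mid\langle a-x,b-x\rangle_H\le0\}.$$

The set in braces is the closed ball of $H$ with diameter $[a,b]$. Hence $\Gamma(a)$ is convex and closed in $X$. Averaging as in Step (iii) of Lemma 3.1 shows that $\Gamma$ is a KKM-map. A common point $x$ would satisfy $\langle x_n-x,b-x\rangle_H\le0$ for all $n$. In the limit we get $x=b\notin X$, which is impossible.

(iv) *The case where $\mu$ is not Hausdorff.* Now $X$ is complete, and the $\mu$-closure of $\{0\}$ contains a vector $u\ne0$. Apply (6) to $w_n=nu$. Then apply (ii) with $E=X$ to obtain $H\supseteq A$, and rescale its norm so that $\|u\|_H=1$. Let $Q$ be the orthogonal projection of $H$ onto $u^\perp$, and put

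$$\begin{aligned}\Gamma(a)&=\{x\in H\mid\langle Qx-u,a-x\rangle_H\ge0\}\\&=\{x\in H\mid\|Qx\|_H^2\le\langle Qx,a\rangle_H+\langle u,x-a\rangle_H\}.\end{aligned}$$

The first formula shows that $\Gamma$ is a KKM-map. The second shows that its values are convex and weakly closed in $H$.

We check that they are closed in $X$. Let $x_k\in\Gamma(a)$ converge in $X$. If $\|x_k\|_H\to\infty$ along a subsequence, the second formula gives $Qx_k/\|x_k\|_H\to0$ in $H$ along it. A further subsequence of $x_k/\|x_k\|_H$ then tends to $u$ or $-u$ in $H$, and hence in $X$. This is impossible, because it tends to $0$ in $X$. Thus $(x_k)$ is bounded in $H$. A weakly convergent subsequence shows that its limit belongs to $\Gamma(a)$.

Finally, since $nu\in\operatorname{conv}A$, a common point $x$ would satisfy

$$0\le\langle Qx-u,nu-x\rangle_H=-n-\langle Qx-u,x\rangle_H$$

for all $n$. So no common point exists. ∎

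*Remark 3.2.* By a theorem of Mazur and Orlicz [7], an F-space is locally convex if all its compact sets have compact closed convex hulls. For complete $X$, this and Theorem 3.1 give another proof that (b) implies (a). They do not give the implication from (c).

## 4. SHARPNESS RESULTS FOR GVEP

We come to the main theorem.

**THEOREM 4.1.** *Let $K\subseteq X$ be closed and convex and satisfy (R). Suppose that $X$ is metrizable or that $K$ is Lindelöf. Then a nonempty set $A\subseteq K$ is admissible for $K$ if and only if $\overline{\operatorname{conv}}\,A$ is compact.*

*If $\overline{\operatorname{conv}}\,A$ is not compact, there are standard data without a solution for which $Y=\mathbb R^K$, $G=F$ is single-valued, $D=C$, $F(y,x)=-F(x,y)$, and (1) holds with $B=\emptyset$.*

*Proof.* Sufficiency is Corollary 2.1. Suppose that $\overline{\operatorname{conv}}\,A$ is not compact. Theorem 3.1 gives a closed KKM-map $\Gamma\colon A\to2^K$ without a common point. Under either topological assumption, $K$ is paracompact; see [12, Section 5.1].

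(i) *Local convex functions.* The open cover $(K\setminus\Gamma(a))_{a\in A}$ has a locally finite closed shrinking $(N(a))_{a\in A}$. Put $I(z)=\{a\mid z\in N(a)\}$. This set is finite and nonempty, and $I(x)\subseteq I(z)$ for $x$ near $z$. The KKM property gives $z\notin\operatorname{conv}I(z)$.

Let $g_z$ be the function given by Lemma 2.2 for $z$ and $P=\operatorname{conv}I(z)$. There is an open neighborhood $O_z$ of $z$ in $K$ on which $g_z(x)>0$ and $I(x)\subseteq I(z)$. Hence

$$g_z(a)=0<g_z(x)\qquad\forall x\in O_z,\ a\in I(x).\tag{7}$$

(ii) *The data.* Let $(\varphi_z)_{z\in K}$ be a locally finite continuous partition of unity with $\varphi_z=0$ outside $O_z$. Give $Y=\mathbb R^K$ the product topology and define

$$F(x,y)=G(x,y)=\big\{(g_z(y)-g_z(x))_{z\in K}\big\},$$

$$C(x)=D(x)=\Big\{\eta\in Y\ \Big|\ \sum_z\varphi_z(x)\eta_z\ge0\Big\}.$$

Each $C(x)$ is a closed half-space, and its interior is given by the strict inequality. Let $h_x=\sum_z\varphi_z(x)g_z$, which is a convex function on $K$.

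(iii) *The data are standard.* Conditions (A1) and (A5) follow from $F(y,y)=\{0\}$ and $F(y,x)=-F(x,y)$. Condition (A4) says that

$$h_x(y_\alpha)\le\max\{h_x(y'),h_x(y'')\},$$

which holds by convexity. Taking $x=y'$ gives the first part of (A2). The second part says that $h_{y'}(y'')<h_{y'}(y')$ implies $h_{y'}(y_\alpha)<h_{y'}(y')$. This also follows from convexity.

A finite convex lower semicontinuous function is continuous on every segment. So each coordinate of $F(\cdot,y)$ is continuous on segments, which gives (A3). Finally,

$$\tilde F_2(y)=\Big\{x\in K\ \Big|\ \sum_z\varphi_z(x)g_z(x)>\sum_z\varphi_z(x)g_z(y)\Big\}.$$

The left sum is lower semicontinuous in $x$ and the right sum is continuous. Thus (A6) holds.

(iv) *Coercivity holds and there is no solution.* Let $x\in K$ and $a\in I(x)$. By (7), $h_x(a)=0<h_x(x)$. Hence $x\in\tilde F_2(a)$, so (1) holds with $B=\emptyset$. The same inequality gives $F(x,a)\subseteq-\operatorname{int}C(x)$, so $x$ does not solve GVEP. ∎

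**COROLLARY 4.1.** *Let $X$ be metrizable and let $X^*$ separate points. Every nonempty compact set is admissible for $K=X$ if and only if $X$ is a Fréchet space.*

*Proof.* By Theorems 4.1 and 3.1, the first property is equivalent to condition (b) of Theorem 3.2. ∎

*Remark 4.1.* (i) Since $G=F$ and $D=C$, these examples also satisfy the hypotheses for simultaneous problems in [1, Theorem 3.4], with (1) in place of one-point coercivity. So the same limit applies to that theorem.

(ii) The Lindelöf case covers the weak topology of a reflexive or separable Banach space. The use of weak topologies is suggested in [1, Remark 3.1].

(iii) The examples cannot always be scalar. Let $X$ be a Banach space, let $F=G$ be real-valued, and let $C(x)=D(x)=[0,\infty)$. The sets $F_2(y)$ are then convex and hence weakly closed. By Theorem 2.1, a test set with weakly compact closed convex hull suffices for this narrower class.

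Condition (R) was not needed in Theorem 3.1. It cannot be omitted from Theorem 4.1, because the hypotheses of [1] can force the problem to be trivial.

**THEOREM 4.2.** *Let $X$ be an F-space with $X^*=\{0\}$, for example $L^p[0,1]$ with $0<p<1$. For all standard data on $K=X$, every set $\tilde F_2(y)$ is empty and every point solves GVEP. In particular, every nonempty set is admissible for $X$.*

*Proof.* Assume that $z\in\tilde F_2(y_0)$. Let $(V_n)$ be a base of open neighborhoods of $z$, and put

$$S_n=\{y\in X\mid V_n\subseteq\tilde F_2(y)\}.$$

Given $v\in X$, condition (A3) yields $z\in\tilde F_2(y_0+v/m)$ for large integers $m$. By (A6), $y_0+v/m\in S_n$ for some $n$. Therefore $X=\bigcup_{m,n}m(S_n-y_0)$.

By Baire's theorem, some $\overline{\operatorname{conv}}\,S_n$ has an interior point. This set equals $X$, since otherwise separation would give a nonzero element of $X^*$. So $V_n$ contains a convex combination $x$ of points $y_1,\ldots,y_k\in S_n$. Then $x\notin F_2(y_i)$ for all $i$, contrary to the KKM property of $F_2$.

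Thus $F_2(y)=X$ for all $y$, and every point is a solution. ∎

We next show that compact test sets can fail for a very simple class of problems. Call $f\colon X\times X\to\mathbb R$ a *skew bifunction* if it is continuous, affine in each variable, and satisfies $f(y,x)=-f(x,y)$. The data $F=G=\{f\}$ and $C(x)=D(x)=[0,\infty)$ are then standard. For (A2), note that

$$\alpha f(y_\alpha,y')+(1-\alpha)f(y_\alpha,y'')=0;$$

the other conditions are immediate. Moreover, $f(x,y)=\langle Tx,y-x\rangle$ for an affine monotone operator $T\colon X\to X^*$. So GVEP is here an ordinary variational inequality.

We say that $A\subseteq X$ *fails for $f$* if

$$\text{for each }x\in X\text{ there is }a\in A\text{ with }f(x,a)<0.$$

In this case (1) holds on $K=X$ with $B=\emptyset$, and the problem has no solution.

**LEMMA 4.1.** *Let $X$ be continuously embedded in a separable Banach space $E$. Let $A=-A$ be a compact subset of $X$ whose span is dense in $E$. If the closure of $\operatorname{conv}A$ in $E$ is not contained in $X$, then $A$ fails for some skew bifunction.*

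*Proof.* The space $E$ is infinite-dimensional, since $X$ is a proper dense subspace. There is therefore a bounded injective operator $J\colon E\to\ell^2$ with dense range. Define

$$S(\xi_1,\xi_2,\xi_3,\xi_4,\ldots)=(-\xi_2,\xi_1,-\xi_4,\xi_3,\ldots),\qquad\beta(x,y)=\langle SJx,Jy\rangle.$$

The form $\beta$ is continuous and skew-symmetric on $E$, and $\beta(x,\cdot)\ne0$ for $x\ne0$.

Take $b\notin X$ in the $E$-closure of $\operatorname{conv}A$, and put

$$f(x,y)=\beta(x-b/2,\ y-b/2).$$

For $x\in X$, the functional $\ell=\beta(x-b/2,\cdot)$ is nonzero. Hence $m=\max_A|\ell|>0$, and $|\ell(b)|\le m$. Choose $a\in A$ with $\ell(a)=-m$. Then $f(x,a)=\ell(a)-\ell(b)/2\le-m/2<0$. ∎

**THEOREM 4.3.** *Let $X$ be a separable quasi-Banach space whose dual separates points. Some null sequence of $X$ fails for a skew bifunction if and only if $X$ is not locally convex.*

*Proof.* If $X$ is locally convex, every null sequence is admissible by Corollary 2.1.

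Suppose that $X$ is not locally convex. The topology $\mu$ in the proof of Theorem 3.2 is given by the Minkowski functional of the convex hull of the unit ball. This is a norm, because $X^*$ separates points. The completion $E$ of $(X,\mu)$ is thus a separable Banach space. Step (iii) of that proof gives a null sequence $A$ whose convex hull has a limit point in $E\setminus X$.

Adjoin to $A$ sufficiently small nonzero multiples of the terms of a dense sequence in $X$, and then all negatives. The result is again a null sequence, and Lemma 4.1 applies. ∎

We finish with a quantitative answer. A *$p$-Banach space* is a complete quasi-normed space in which $\|x+y\|^p\le\|x\|^p+\|y\|^p$. The *upper box dimension* of $A$ is the infimum of the numbers $d$ such that $A$ can be covered by $O(\delta^{-d})$ balls of radius $\delta$ as $\delta\to0$. Radii are measured in the homogeneous quasi-norm $\|\cdot\|$.

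**THEOREM 4.4.** *Let $0<p<1$ and $r=p/(1-p)$.*

(a) *Let $K$ be a closed convex subset of a $p$-Banach space. A nonempty set $A\subseteq K$ is admissible for $K$ if its upper box dimension is less than $r$. It is also admissible if $A=\{y_0,y_1,\ldots\}$ and $\sum_n\|y_n-y_0\|^r<\infty$.*

(b) *Let $(\varepsilon_n)$ decrease to $0$, with $\sum_n\varepsilon_n^r=\infty$. There are $y_n\in\ell^p$ with $\|y_n\|\le\varepsilon_n$ such that $A=\{0,y_1,y_2,\ldots\}$ fails for a skew bifunction on $\ell^p$. For $\varepsilon_n=n^{-1/r}$, this set has upper box dimension exactly $r$.*

*Proof.* (a) By Corollary 2.1, it suffices to show that $\operatorname{conv}A$ is totally bounded. This follows from standard estimates in $p$-normed spaces.

For a sequence and convex weights $\lambda_n$, Hölder's inequality gives

$$\Big\|\sum_{n>N}\lambda_n(y_n-y_0)\Big\|^p\le\Big(\sum_{n>N}\|y_n-y_0\|^r\Big)^{1-p}.$$

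So $\operatorname{conv}A$ is approximated uniformly by the compact sets $\operatorname{conv}\{y_0,\ldots,y_N\}$.

Now let the dimension be less than $r$. For some $d<r$ there are $2^{-k}$-nets $N_k\subseteq A$ with $|N_k|=O(2^{kd})$. In a convex combination of points of $N_{k+1}$, replace each point by a nearest point of $N_k$. In the metric $\|x-y\|^p$, the combination moves by at most

$$\delta_k=2^{-kp}|N_{k+1}|^{1-p}.$$

Since $d(1-p)<p$, the series $\sum_k\delta_k$ converges. For $l>k$, the set $\operatorname{conv}N_l$ lies within $\sum_{j\ge k}\delta_j$ of the compact set $\operatorname{conv}N_k$. Each point of $\operatorname{conv}A$ is a limit of points of $\operatorname{conv}N_l$ as $l\to\infty$, so it satisfies the same bound. Hence $\operatorname{conv}A$ is totally bounded.

(b) Let $(e_k)$ be the unit vectors, and put $y_{2k}=-y_{2k-1}=\varepsilon_{2k}e_k$. Write $c_k=\varepsilon_{2k}^r$ and $s_k=c_1+\cdots+c_k$. Since $(\varepsilon_n)$ decreases, $s_k\to\infty$. By the Abel–Dini theorem,

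$$\sum_kc_ks_k^{-1/p}<\infty,\qquad\sum_kc_ks_k^{-1}=\infty.$$

Choose $\theta>0$ so that the numbers $\lambda_k=\theta c_ks_k^{-1/p}$ have sum $1$. The point $b=\sum_k\lambda_k\varepsilon_{2k}e_k$ belongs to the closure of $\operatorname{conv}A$ in $\ell^1$. However,

$$\sum_k(\lambda_k\varepsilon_{2k})^p=\theta^p\sum_kc_ks_k^{-1}=\infty,$$

so $b\notin\ell^p$. Apply Lemma 4.1 with $E=\ell^1$.

If $\varepsilon_n=n^{-1/r}$, at most $\delta^{-r}$ points of $A$ lie outside the ball of radius $\delta$ about $0$. So the upper box dimension of $A$ is at most $r$. By (a), it cannot be smaller. ∎

*Remark 4.2.* (i) The space $L^p[0,1]$ contains an isometric copy of $\ell^p$. Taking this copy as $K$ shows that both thresholds in Theorem 4.4 are also exact in $L^p[0,1]$.

(ii) Theorem 3.2 covers all metrizable spaces, whereas Corollary 4.1 assumes a separating dual. We do not know whether every F-space that is not locally convex contains a closed convex set $K$ with a compact subset that is not admissible. By Theorem 4.2, one cannot always take $K=X$.
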